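# Counting the Levels of Robustness in Residue Number Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a residue number system, giving up part of the dynamic range allows larger errors in the remainders. This exchange proceeds in discrete levels. For two moduli, Xiao, Xia, and Huo identified the levels with the steps of Euclid's algorithm, so their number is at most logarithmic in the smaller modulus. This paper asks how many levels more moduli can have under a uniform remainder error bound. For $L\ge3$ integer moduli whose smallest member is $m$, we show that the maximum is $\min\{m,2^L\log m\}$, up to a factor $O(L)$ in either direction. We then consider complete trade-offs, in which each of the $m$ robustness bounds $1/4,2/4,\dots,m/4$ has its own dynamic range. Two moduli achieve this only for $m\le3$. We prove that $\Theta(\log m)$ moduli are necessary and sufficient. In both constructions the other moduli may be much larger than $m$, with $O(L^2\log(Lm))$ bits each.

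**Index Terms:** Best approximations, Chinese remainder theorem, dynamic range, Lamé's theorem, residue number systems, robust reconstruction.

## I. Introduction

The Chinese remainder theorem (CRT) recovers a number below the least common multiple (lcm) of several moduli from its remainders. In phase unwrapping and in frequency estimation from undersampled signals, every remainder is measured with some error. One then tries to recover the folding integers, that is, the quotients of the number by the moduli. On the full range this is done by the robust CRT [1], [2]. On a shorter range larger errors can be tolerated, and the resulting trade-off is a finite list of *levels*, each pairing a dynamic range with a robustness bound.

For two moduli, the trade-off was introduced by Parhami [3] and determined exactly by Xiao, Xia, and Huo [4]. For more moduli, [4] applies the two-modular result to the lcms of two groups, so the levels of that cascade still come from one run of Euclid's algorithm. H. Xiao et al. [5] characterized the true trade-off for any number of moduli, and Guo and Xia [6] extended it to non-uniform error bounds. Yan et al. [7] designed pairs of moduli with a prescribed number of levels. Two questions remain that, to our knowledge, have not been asked: 1) How many levels can $L$ moduli have? 2) How many moduli are needed for a trade-off that skips no robustness bound?

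Levels are closely related to best Diophantine approximations. Lagarias [9] showed by a parity argument that only $O(2^d)$ best simultaneous approximations in dimension $d$ can have denominators within a fixed ratio. Recent refinements for inner-product norms appear in [10], [11]. Those results limit the count from above. Our main task is the opposite one: to produce exponentially many approximations, at scale after scale.

In this paper, we answer both questions for a uniform error bound. Let $K_L(m)$ be the largest number of levels of $L$ integer moduli with smallest modulus $m$. For all $L\ge3$ and $m\ge2$, we prove
$$
\frac cL\min\{m,2^L\log m\}\le K_L(m)\le 2L\min\{m,2^L\log m\}.
$$
Thus, for large $m$, the constant in Lamé's logarithmic bound becomes $2^{L+O(\log L)}$. We also prove that the least $L$ with $K_L(m)=m$ is $\Theta(\log m)$. The constructions use moduli of $O(L^2\log(Lm))$ bits, and their absolute constants are large and not optimized.

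Section II recalls the trade-off and relates it to linear forms. Section III proves the upper bound, and Section IV the lower bound. Section V treats complete trade-offs. Section VI gives examples, and Section VII concludes.

*Notations:* The remainder of $a$ modulo $b$ is $|a|_b$, and $\langle a\rangle$ is the distance from $a$ to $\mathbb Z$. Logarithms are binary, and $c,C$ denote positive absolute constants. The unit vectors are $e_i$, and $\|\cdot\|$ is the largest absolute row sum of a matrix. The *spread* of a vector is $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$. For $y\in\mathbb R^d$ we put $\nu(y)=\operatorname{sp}(0,y_1,\dots,y_d)$. This is a norm, and $|y|_\infty\le\nu(y)\le2|y|_\infty$.

## II. Preliminaries

### A. Levels of the Trade-off

Let $2\le m=m_1<\dots<m_L$ be integers, and write $N=n_im_i+r_i$ with $0\le r_i<m_i$. We observe $\tilde r_i\in[0,m_i)$ with $|\tilde r_i-r_i|\le\tau$. As in [4, Section V-B], $N$ and the errors may be real. The dynamic range is the largest $D$ such that the observations determine the folding integers $n_i$ for every $N\in[0,D)$.

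For integers $1\le\sigma\le m$, define
$$
D(\sigma)=\min\{N\in\mathbb Z:\ N\ge m,\ |N|_{m_i}<\sigma\text{ for all }i\},
$$
and let $\Lambda=m_1\mathbb Z\times\dots\times m_L\mathbb Z$.

**Lemma 1.** *The coordinates of a nonzero $x\in\Lambda$ with $\operatorname{sp}(x)<\sigma$ are all positive or all negative. Among the positive such vectors there is a coordinatewise least one, $v(\sigma)$, and $D(\sigma)=\max_iv_i(\sigma)$.*

*Proof.* A nonzero coordinate has absolute value at least $m>\operatorname{sp}(x)$, which gives the first claim. The positive vectors in question include $(P,\dots,P)$, where $P$ is the lcm, and they are closed under coordinatewise minimum. So a least one exists. For such an $x$, the integer $N=\max_ix_i$ has remainders $N-x_i<\sigma$. Conversely, if $N\ge m$ has all remainders below $\sigma$, then $(N-|N|_{m_i})_i$ is such a vector. ∎

**Proposition 1** ([5, Theorem 3 and Corollary 3]). *For $(\sigma-1)/4\le\tau<\sigma/4$, the dynamic range is $D(\sigma)$.*

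We recall the reason. If $N'<N$ have different folding integers and a common observation, then $x_i=(n_i-n_i')m_i$ defines a nonzero, nonnegative vector of $\Lambda$ with spread at most $4\tau$. Hence $N\ge D(\sigma)$. Conversely, $N=D(\sigma)$ and $N'=(\sigma-1)/2$ can both produce the midpoint of their remainder vectors.

We call the distinct values $D_1<\dots<D_K$ of $D(\sigma)$ the *levels*. Clearly $K\le m$, and the trade-off is *complete* if $K=m$.

**Proposition 2** ([4], [5]). *For two moduli, $K$ is the number of divisions in Euclid's algorithm for $(m_2,m_1)$.*

This count includes the trivial level $D=m_2$, which is not listed in [4]. By Lamé's theorem [8], $K\le1+\log m/\log\frac{1+\sqrt5}2$. Completeness requires the Euclidean remainders to be $m-1,m-2,\dots,0$, which forces $m\le3$.

### B. From Linear Forms to Moduli

For $\theta\in\mathbb R^d$ and integers $s\ge1$, let
$$
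\psi(s)=\min\{\langle\theta\cdot y\rangle:\ y\in\mathbb Z^d,\ 0<\nu(y)\le s\}.
$$

**Lemma 2.** *Let $\theta\in\mathbb R^d$ and $m\ge2$.*

1. *For every $\varepsilon>0$, there are $d+1$ pairwise co-prime moduli larger than $m$, with product $P$, such that $|D(s+1)/P-\psi(s)|<\varepsilon$ for $1\le s<m$.*
2. *Suppose that $\psi$ takes $k$ values on $\{1,\dots,m-1\}$. For every $L\ge d+2$, there are $L$ moduli with $m_1=m$ and $m_L\le(Lm)^{CL^2}$ that have at least $k+1$ levels.*

*Proof.* Let $\mu_1\ge m^2$ be a power of $m$. By Bertrand's postulate, choose distinct primes $\mu_2,\dots,\mu_d$ in $(\mu_1,2^d\mu_1)$. Choose $c_i$ co-prime to $\mu_i$ so that $\theta_i'=c_i/\mu_i$ is within $m/\mu_1$ of $\theta_i$. For $i=1$, this is possible with $c_1\equiv1\pmod m$.

Put $Q=\mu_1\cdots\mu_d$. By the CRT, there is $\mu_0\in(Q,2Q]$ with $c_i\mu_0Q/\mu_i\equiv1\pmod{\mu_i}$ for $1\le i\le d$. Let $P=\mu_0Q$.

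For the moduli $\mu_0,\dots,\mu_d$, the vector $(x_0,x_0-y_1,\dots,x_0-y_d)$ lies in $\Lambda$ exactly when $x_0\equiv P\,\theta'\cdot y\pmod P$. Its spread is $\nu(y)$. By Lemma 1,
$$
0\le D(s+1)-P\psi'(s)<m\qquad(1\le s<m),\tag{1}
$$
where $\psi'$ belongs to $\theta'$. Each $\psi(s)$ is $dm$-Lipschitz in $\theta$ for the maximum norm. Taking $\mu_1$ large proves part 1.

For part 2, assume $\theta\in[0,1]^d$. Choose $s_1<\dots<s_k$ with distinct values $\psi(s_j)=|\theta\cdot y_j-p_j|$, where $0<\nu(y_j)\le s_j$ and $p_j\in\mathbb Z$. Fix the integers $a_y=\lfloor\theta\cdot y\rfloor$. For all $j<k$ and $0<\nu(y)\le s_j$, consider the inequalities
$$
|\theta\cdot y_{j+1}-p_{j+1}|+t\le\min\{\theta\cdot y-a_y,\ a_y+1-\theta\cdot y\}.
$$
They define a polytope of points $(\theta,t)\in[0,1]^{d+1}$, on which $\psi(s_j)\ge\psi(s_{j+1})+t$. Its defining inequalities are integral, with variable coefficients at most $2m$ in absolute value. The maximum of $t$ is positive and is attained at a vertex. By Cramer's rule, it is at least $1/((d+1)!(2m)^{d+1})$.

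Replace $\theta$ by the $\theta$-part of this vertex. Take for $\mu_1$ the least power of $m$ exceeding both $m^L$ and $4dm^2/t$. The gaps of $\psi'$ at the $s_j$ are then at least $t/2>m/P$. By (1), the $k$ numbers $D(s_j+1)$ are distinct and smaller than $D(1)=P$.

Finally, adjoin the moduli $m,m^2,\dots,m^{L-d-1}$. They divide $\mu_1$, so they do not change $D(\sigma)$ for $\sigma\le m$. All moduli are at most $2Q\le(Lm)^{CL^2}$. ∎

## III. Upper Bound on the Number of Levels

The first step below is the parity argument of Lagarias [9], applied to $\Lambda$. The second counts sums of rapidly growing vectors, in the spirit of a lemma of Goemans reported in [12]. It removes all dependence on $m_2,\dots,m_L$.

**Theorem 1.** *For any $L\ge2$ moduli, $D_{j+2^L-1}\ge3D_j$ whenever $j+2^L-1\le K$. Moreover,*
$$
K\le2L\,2^L\log m .
$$

*Proof.* Choose $\sigma_j$ with $D(\sigma_j)=D_j$, and put $v^j=v(\sigma_j)$. These vectors are distinct and increase coordinatewise. None lies in $2\Lambda$, because its half would contradict minimality.

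Among any $2^L$ consecutive ones, two therefore agree modulo $2\Lambda$, say $v^a$ and $v^b$ with $a<b$. The vector $(v^b-v^a)/2\in\Lambda$ is nonzero and nonnegative, and its spread is less than $\sigma_a$. By Lemma 1 it is at least $v^a$, so $v^b\ge3v^a$. This proves $v^{j+2^L-1}\ge3v^j$, and with it the first claim.

Let $J=\lfloor(K-1)/(2^L-1)\rfloor$ and $w^k=v^{1+k(2^L-1)}$ for $0\le k\le J$. Consider the $3^J$ vectors
$$
x=\sum_{k<J}c_kw^k,\qquad c_k\in\{0,1,2\}.
$$
Since $w^{k+1}\ge3w^k$, their first coordinates are distinct and smaller than $w^J_1$, which is at most the lcm $P$. A constant vector in $\Lambda$ is a multiple of $(P,\dots,P)$. Hence the $3^J$ tuples $(x_i-x_1)_{i\ge2}$ are distinct.

Each entry takes at most $2J(m-1)+1\le m^3$ values, because $J<m$. Thus $3^J\le m^{3(L-1)}$, so $J\le2(L-1)\log m$. The bound follows from $K\le(J+1)(2^L-1)$. ∎

## IV. Systems with Many Levels

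We first describe a lattice in which $2^{d-1}$ vectors of one coset have consecutive norms. We then reproduce its shape at many scales.

Let $d\ge2$, $n=d-1$, $B=2^n$, and $A=nB$. For $z\in\mathbb R^n$, put $t(z)=\sum_{i=1}^n2^{i-1}z_i$. Define an integer $d\times d$ matrix $X$ by $X(z,a)=y$, where
$$
y_i=a(A+B-1)-t(z)-Az_i\quad(i\le n),\qquad y_d=B\sum_iz_i .
$$

**Lemma 3.** *If $z\in\{0,1\}^n$, then $\nu(X(z,1))=A+B-1-t(z)$. Every other nonzero integer vector $(z,a)$ with $a\in\{0,1\}$ has $\nu(X(z,a))\ge A+B$. Also, $\|X\|\le4A$ and $\|X^{-1}\|\le5/A$.*

*Proof.* In the first case, all coordinates lie in $[0,A+B-1-t(z)]$. The upper end is attained by $y_i$ if some $z_i=0$, and by $y_d$ otherwise.

Let $a=0$. If two entries of $z$ differ by at least 2, the norm is at least $2A\ge A+B$. Otherwise we may assume $z\ge0$ and $z_i\ge1$ for some $i$, and then $y_d-y_i\ge A+B$.

Let $a=1$ and $z\notin\{0,1\}^n$. Write $z=z'+2z''$ with $z'\in\{0,1\}^n$ and $z''\ne0$. The triangle inequality gives norm at least $2(A+B)-(A+B-1)$.

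The bound on $\|X\|$ is immediate. For the inverse, the number $\beta=a(A+B-1)-t(z)$ equals $y_d+\frac1n\sum_{i\le n}y_i$. So $|\beta|\le2|y|_\infty$, $|z_i|\le3|y|_\infty/A$, and $|a|\le5|y|_\infty/A$. ∎

Let $\pi:\mathbb Z^{d+1}\to\mathbb Z^d$ delete the last coordinate. For an ordered basis $b_1,\dots,b_{d+1}$ of $\mathbb Z^{d+1}$, let $U$ have columns $\pi b_1,\dots,\pi b_d$. We call the basis a *frame* if $U$ is invertible and $|U^{-1}\pi b_{d+1}|_\infty\le1$. A frame has *scale* $R$ if
$$
U=RX(I+E),\qquad\|E\|\le\eta:=\frac1{400A}.
$$

**Lemma 4.** *Take a frame of scale $R$ and a real linear form $h$. Suppose that $h_i=h(b_i)$ satisfies $h_1>0$ and $h_{i+1}\ge100h_i$ for $i\le d$. For $z\in\{0,1\}^n$, put $\xi_z=b_d+\sum_iz_ib_i$ and $s_z=\nu(\pi\xi_z)$.*

*Then $0<s_z<2AR$, and $\xi_z$ minimizes $|h(\xi)|$ over all nonzero $\xi\in\mathbb Z^{d+1}$ with $\nu(\pi\xi)\le s_z$. The numbers $h(\xi_z)$ are distinct and lie in $[h_d,h_d+2h_{d-1}]$.*

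*Proof.* The last claim holds because $h(\xi_z)$ increases strictly with $t(z)$ and $\sum_{i<d}h_i\le2h_{d-1}$. For $|u|_\infty\le11$, we have
$$
|\nu(Uu)/R-\nu(Xu)|\le88A\eta<1/4 .\tag{2}
$$
Together with Lemma 3, this gives $0<s_z<2AR$.

Let $\xi=\sum_iu_ib_i\ne0$ have $\nu(\pi\xi)\le s_z$, and put $u=(u_1,\dots,u_d)$. Since $|U^{-1}\pi\xi|_\infty\le10/(1-\eta)\le11$, we get $|u|_\infty\le11+|u_{d+1}|$.

If $u_{d+1}\ne0$, then $|h(\xi)|\ge(1-12/99)h_{d+1}>h(\xi_z)$. If $u_{d+1}=0$ and $|u_d|\ge2$, then $|h(\xi)|\ge(2-11/99)h_d>h(\xi_z)$.

In the remaining case, we may assume $u_d\in\{0,1\}$. By (2) and integrality, $\nu(Xu)\le A+B-1-t(z)$. Lemma 3 then gives $\xi=\xi_{z'}$ with $t(z')\ge t(z)$, so $h(\xi)\ge h(\xi_z)$. ∎

To obtain unimodular changes of basis, we attach a unit off-diagonal to a large triangular matrix. This device is used in [13] to approximate a single lattice. Here it is iterated, with the errors corrected at every scale.

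**Lemma 5.** *Let $H\ge4000(d+2)A$ and $J\ge1$ be integers. There is $\theta\in\mathbb R^d$ for which $\psi$ takes at least $2^{d-1}J$ positive values on $1\le s<16000AH^{2J-2}$. For $J=1$, these values may be chosen within a factor $1+4/H$ of each other.*

*Proof.* *Step 1: an initial frame.* Let $x_1,\dots,x_d$ be the columns of $X$. The vectors
$$
(f_1,\dots,f_d)=(e_d,\ e_1+\dots+e_n,\ e_1,\dots,e_{n-1})
$$
form a basis of $\mathbb Z^d$. Put
$$
(g_1,\dots,g_d)=(x_1+\dots+x_d,\ x_d,\ x_1,\dots,x_{n-1}).
$$
Since $g_1=Ae_d$, each $g_i$ is an integer combination of $f_1,\dots,f_i$.

Append a zero coordinate to these vectors, and let $f_{d+1}=e_{d+1}$. Then $f_1$ and the vectors $Rg_i-f_{i+1}$, $i\le d$, form a basis of $\mathbb Z^{d+1}$. Apply to the latter $d$ vectors the unimodular change that takes $(g_i)$ to $(x_i)$, and put $b_{d+1}=f_1$. The resulting basis has $\|U-RX\|\le4$. For $R=8000$, Lemma 3 shows that it is a frame of scale $R$.

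*Step 2: one move.* Given any frame and an upper triangular $F$ with $\|F\|\le\eta$, let $W$ be $H(I-F)$ rounded entrywise. Define
$$
b_i'=\sum_{k\le i}W_{ki}b_k-b_{i+1}\quad(i\le d),\qquad b'_{d+1}=b_1 .\tag{3}
$$
This is again a basis, and
$$
U'=HU(I-F+Z),\qquad\|Z\|\le\frac{d/2+2}H\le\frac\eta{10}.
$$
Here $Z$ collects the rounding errors, the terms $b_2,\dots,b_d$, and the term $b_{d+1}$. Moreover, $|U'^{-1}\pi b_1|_\infty\le2/H$, so the new basis is a frame. For lower triangular $F$, we make the same move with $b_1,\dots,b_d$ in reverse order, and then restore the order.

*Step 3: the next scale.* Given a frame of scale $R$, write $E=F_1+F_2$ with $F_1$ upper triangular and $F_2$ strictly lower triangular. Move first with $F_1$ and then with $F_2$. We have
$$
(I+E)(I-F_1)(I-F_2)-I=-E^2+(I+E)F_1F_2 .
$$
This matrix has norm at most $3\eta^2$, and the two $Z$ terms add at most $\eta/4$. Hence the new frame has scale $H^2R$. Perform $J$ such double moves, starting from Step 1.

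*Step 4: the linear form.* Call $h$ *admissible* for a frame if $h(b_{d+1})>0$ and $0\le h(b_i)\le h(b_{d+1})$ for all $i$. On the last frame, set $h(b_{d+1})=1$ and $h(b_i)=0$ for $i\le d$.

Suppose that $h$ is admissible for the primed frame in (3). Then $h_1>0$ and $h(b_i')\le h_1$. By induction on $i$, using $\sum_{k<i}h_k\le h_i$,
$$
h_{i+1}=\sum_{k\le i}W_{ki}h_k-h(b_i')\ge\bigl(H(1-2\eta)-2\bigr)h_i\ge\frac H2h_i .
$$
So $h$ is admissible for the unprimed frame as well. Working backwards, we find that Lemma 4 applies to each of the frames of scales $8000H^{2j}$, $0\le j<J$.

Lemma 4 also gives $h(e_{d+1})\ne0$, since $\pi e_{d+1}=0$. Define $\theta$ by $h(y,p)=h(e_{d+1})(\theta\cdot y+p)$. For each of these frames,
$$
\psi(s_z)=h(\xi_z)/|h(e_{d+1})| .
$$
By admissibility, the value of $h(b_{d+1})$ after a double move is at most the value of $h(b_1)$ before it. Hence different frames give different values of $\psi$. The last claim follows from $2h_{d-1}\le4h_d/H$. ∎

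**Theorem 2.** *For all $L\ge3$ and $m\ge2$, there are $L$ moduli with $m_1=m$ and $m_L\le(Lm)^{CL^2}$ whose number of levels is at least*
$$
\frac cL\min\{m,2^L\log m\}.
$$

*Proof.* For $L=3$, apply Lemma 2 with $d=1$ and $\theta=(\sqrt5-1)/2$, for which $\psi$ decreases at every Fibonacci number larger than 1. Values $m<32000$ are covered by decreasing $c$.

Otherwise, let $d\in[2,L-2]$ be the largest integer with $16000(d-1)2^{d-1}\le m$. Take $H=4000(d+2)A$, and let $J$ be the largest integer with $16000AH^{2J-2}\le m$. Lemmas 5 and 2 give at least $2^{d-1}J$ levels.

Since $m<16000AH^{2J}$ and $\log H=O(d)$, we have $J\ge c\log m/d$. This proves the claim if $d=L-2$. If $d<L-2$, maximality gives $m<16000\,d\,2^d$, so $2^{d-1}\ge m/(32000L)$. ∎

**Corollary 1.** *Any $L\ge3$ moduli have at most $2^L-1$ levels in an interval $[D,3D)$. For every $\varepsilon>0$, some $L$ pairwise co-prime moduli have at least $2^{L-2}$ levels in an interval $[D,(1+\varepsilon)D]$.*

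*Proof.* The first claim follows from Theorem 1. For the second, apply Lemma 5 with $d=L-1$, $J=1$, and $H$ large, and then part 1 of Lemma 2. ∎

**Remark 1.** The exponential dependence persists when all moduli are bounded by $M$. If $\log M\ge CL^3$, take $\log m$ of order $L^{-2}\log M$ in Theorem 2. This gives at least $c\,2^LL^{-3}\log M$ levels. By Lamé's theorem, the two-group cascade of [4] lists only $O(L\log M)$ ranges.

## V. Complete Trade-offs

The construction above leaves gaps between scales. To close them with $O(\log m)$ moduli, we need nested lattices that grow by a constant factor and stay close to a cubic lattice. Repeated multiplication by $16I+S$, with $S$ a shift, would distort them more and more. We prevent this by choosing signs as in Graeffe's root-squaring identity.

Index coordinates from 0. A *signed shift of step $j$* is a linear map with $e_i\mapsto\pm e_{i+j}$ for every $i\ge0$.

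**Lemma 6.** *For every $k_0$, there are signed shifts $S_0,\dots,S_{k_0-1}$ of step 1 such that, for all $k\le k_0$, the product $F_k=(16I+S_0)\cdots(16I+S_{k-1})$ satisfies*
$$
F_ke_i=\sum_{j=0}^k\epsilon_{ij}16^{k-j}e_{i+j},\qquad\epsilon_{ij}\in\{0,\pm1\},\quad\epsilon_{i0}=1,\quad\epsilon_{ik}\ne0 .
$$

*Proof.* For a signed shift $S$ of step $2j$, choosing signs successively gives a signed shift $T$ of step $j$ with $T^2=-S$. Then
$$
16^{2j}I+S=(16^jI+T)(16^jI-T).
$$
Start with a power of two exceeding $k_0$ as the step, and factor repeatedly until all steps equal 1. The first $k$ factors regroup into one factor $16^{2^r}I+T_r$ for each power $2^r$ in the binary expansion of $k$, where $T_r$ has step $2^r$. On expansion, distinct subsets of these powers give distinct offsets $j$. ∎

**Lemma 7.** *Let $w\ge0$ be an integer and $n=10w+5$. There are lattices $\mathbb Z^n=\Gamma_0\supset\Gamma_1\supset\cdots$ and linear forms $h_k$ such that, for each $0\le k\le w/5$, we have $\Gamma_{k+1}=\Gamma_k\cap\ker h_k$, and $\Gamma_k$ has a basis $u_0,\dots,u_{n-k-1}$ with the following properties.*

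1. *$h_k(u_i)=-16^i$.*
2. *There are signs $\delta_i$ such that $f=\sum_iz_iu_i\in\Gamma_k$ satisfies $|f_i-16^k\delta_iz_i|\le16^k|z|_\infty/15$ for all $i$, where $z_i=0$ for $i\ge n-k$. If $f\ne0$, then $|f|_\infty\ge16^k$.*
3. *There are an index set $\mathcal I$ and a vector $g\in\mathbb Z^n$, with $|g|_1\le10\cdot16^w$, such that $t_i=g\cdot u_i$ satisfies*
$$
0<t_i\le1+\sum_{j\in\mathcal I,\,j<i}t_j\quad(i\in\mathcal I),\qquad1+\sum_{i\in\mathcal I}t_i\ge6\cdot16^{w+k}.
$$

*Proof.* Let $\Gamma_k$ be spanned by $F_ke_i$ for $i<n-k$. The generators of $\Gamma_{k+1}$ are $16F_ke_i\pm F_ke_{i+1}$, and together with $F_ke_0$ they form a basis of $\Gamma_k$. So there is a form $h_k$ with the required kernel and $h_k(F_ke_i)=\pm16^i$. Choose $u_i=\delta_iF_ke_i$ to satisfy part 1. Part 2 follows from Lemma 6; for its last claim, use the first nonzero $z_i$.

For part 3, set $g_i=0$ for $i<k$. The last nonzero entry of $u_i$ is $\pm1$, in position $k+i$. We can therefore choose $g_k,\dots,g_{5k}$ successively so that $t_i=2^i$ for $0\le i\le4k$. These entries satisfy
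$$
|g_{k+i}|\le2^i+\sum_{j=1}^i16^j|g_{k+i-j}|,
$$
so $|g_{k+i}|\le32^i$ by induction. Their absolute sum is at most $2\cdot32^{4k}\le2\cdot16^w$.

Next put $q=4w+2$. For $i=5k+1+x$ with $0\le x<2q$, set $g_i=\delta_i2^{\lfloor x/2\rfloor}$. These indices are below $n-k$, and the entries have absolute sum less than $8\cdot16^w$. Set all remaining entries to zero.

The second group of entries does not affect $t_0,\dots,t_{4k}$, and the first does not affect $t_{5k+1+x}$. By Lemma 6 and $\sum_{j\ge1}(2/16)^j=1/7$,
$$
\frac67\le\frac{t_{5k+1+x}}{16^k\,2^{\lfloor x/2\rfloor}}\le\frac87 .
$$

Let $\mathcal I$ consist of the indices $0,\dots,4k$ and the indices $5k+1+x$. One plus the sum of the terms preceding $x=2r$ is at least
$$
16^k\Bigl(2+\frac{12}7(2^r-1)\Bigr)\ge\frac{12}7\,2^r16^k .
$$
This bounds the two terms with $\lfloor x/2\rfloor=r$. For $r=q$, it gives the required total. ∎

We now assemble a linear form for a given $m$.

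*Chains and stages.* Put $w_0=0$ and $w_{r+1}=w_r+\lfloor w_r/5\rfloor+1$. Let $r_*\ge0$ be least with $30\cdot16^{w_{r_*+1}}\ge m$. For every $r\le r_*$ and every $\kappa\in\{5,\dots,79\}$, take a separate copy of Lemma 7 with $w=w_r$. Call it a *chain*, and put $G=4\kappa16^w$.

A *stage* is a chain together with an integer $k\in[0,w/5]$. It has the data $u_i,\delta_i,\mathcal I,g$ of Lemma 7, and we put
$$
a=w+k,\qquad p=3\kappa16^a,\qquad p^+=3(\kappa+1)16^a,
$$
$$
\ell=G16^k=\frac{4p}3,\qquad\gamma=\frac\ell2\sum_{i\in\mathcal I}\delta_ie_i .
$$
Order the stages by $p$. The intervals $[2p,2p^+)$ are consecutive and cover $[30,m)$. Since $\kappa\ge5$, we have $p^+\le14\ell/15$.

*Coordinates.* The integer variables are a vector $f\in\mathbb Z^n$ for each chain, a number $\lambda$ for each stage, and numbers $\lambda'_1,\dots,\lambda'_{29}$. To them we associate a vector $y\in\mathbb Z^d$ with the following coordinates:

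- the variables themselves, and $s\lambda_s'$ for $1\le s\le29$;
- for each stage, $p\lambda$, $-p\lambda$, and $p\lambda+g\cdot f$, where $f$ belongs to its chain;
- for each chain, the entries of both $Gf-\sum\lambda\gamma$ and its negative, where the sum runs over its stages.

A chain contributes $O(w+1)$ coordinates. Since $w_{r+1}>6w_r/5$ and $w_{r_*}\le\log m$, we get $d=O(\log m)$.

*Priorities.* List linear forms $\phi_1,\phi_2,\dots$ on $\mathbb Z^d$ as follows. First come the equations expressing the other coordinates through the variables. Next come $\lambda_1',\dots,\lambda'_{29}$. Then, for each stage in order, list $\lambda$ and $h_k(f)$. After the last stage of a chain, also list all entries of its $f$.

Define $\theta\cdot y=\sum_j\varepsilon^j\phi_j(y)$ with $\varepsilon>0$ small. Let the *key* of $y$ be the lexicographically larger of $\pm(\phi_1(y),\phi_2(y),\dots)$. On the finite set $\nu(y)<m$, the values $\langle\theta\cdot y\rangle$ are ordered exactly as the keys, provided that $\varepsilon$ is small enough.

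**Lemma 8.** *For this form, $\psi(1)>\psi(2)>\dots>\psi(m-1)$.*

*Proof.* It suffices to show that every nonzero vector of least key subject to $\nu(y)\le s$ has $\nu(y)=s$. The vector with the single nonzero variable $\lambda_1'=1$ is always available, so a minimizer satisfies the defining equations.

Let $s\le29$. A nonzero $\lambda$ or $f$ forces $\nu(y)\ge30$, and a nonzero $\lambda_j'$ forces $\nu(y)\ge j$. So the minimizers have the single nonzero variable $\lambda_s'=\pm1$, and their norm is $s$.

Now fix the stage with $2p\le s<2p^+$. For $z\in\{0,1\}^{\mathcal I}$, let $y_z$ have $\lambda=1$ at this stage, $f=\sum_{i\in\mathcal I}z_iu_i$ in its chain, and all other variables zero. By Lemma 7,
$$
|Gf-\gamma|_\infty\le\frac{17}{30}\ell\le p,\qquad|f|_\infty\le\frac{16}{15}16^k\le p .
$$
For the vector $g'$ of any other stage of this chain, $|g'\cdot f|<11\cdot16^a\le p$. Thus the least coordinate of $y_z$ is $-p$, the greatest is $p+g\cdot f$, and
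$$
\nu(y_z)=2p+\sum_{i\in\mathcal I}z_it_i .\tag{4}
$$

All forms listed before the present $\lambda$ vanish on $y_0$, and $\nu(y_0)\le s$. They must therefore vanish on a minimizer $y$. We claim that $y=\pm y_z$ for some $z$.

A nonzero $\lambda$ at a later stage, or $|\lambda|\ge2$ at this stage, would give $\nu(y)\ge2p^+$. So only the present $\lambda$ can be nonzero, and we may assume that it is 0 or 1.

In another chain, the earlier forms force either $f=0$ or membership of $f$ in the lattice of that chain's next stage. In the latter case, a nonzero $f$ gives $\nu(y)\ge2\ell\ge2p^+$ by part 2 of Lemma 7, because $\ell$ increases with the stage. So all other chains vanish. The same estimate excludes $\lambda=0$.

Hence $\lambda=1$ and $f=\sum_iz_iu_i\in\Gamma_k$. Suppose that $z$ is not a zero-one vector supported on $\mathcal I$. If $|z|_\infty\ge2$, a largest entry of $z$ gives
$$
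|Gf-\gamma|_\infty\ge\ell\Bigl(\frac{14}{15}|z|_\infty-\frac12\Bigr)\ge\ell .
$$
If $|z|_\infty=1$, an entry equal to $-1$ or a nonzero entry outside $\mathcal I$ gives $|Gf-\gamma|_\infty\ge14\ell/15$. Both cases imply $\nu(y)\ge2p^+>s$. This proves the claim.

The next form in the list has the value $h_k(f)=-\sum_iz_i16^i$. By (4), the minimizer therefore maximizes $\sum_iz_i16^i$ subject to $\sum_iz_it_i\le s-2p$. This is the greedy choice, made from the largest index downwards.

Initially the budget satisfies $s-2p<6\cdot16^a$, so it is at most $\sum_it_i$. By part 3 of Lemma 7, the unused budget after index $i$ is at most $\sum_{j\in\mathcal I,\,j<i}t_j$; this is the usual argument for complete sequences [14]. The final unused budget is zero, so $\nu(y)=s$. ∎

**Theorem 3.** *For $m\ge2$, let $L^*(m)$ be the least number of moduli with smallest modulus $m$ and a complete trade-off. Then*
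$$
\log m-2\log\log m-1\le L^*(m)\le C\log m .
$$
*The upper bound is achieved by moduli of $O(\log^3m)$ bits.*

*Proof.* Lemmas 8 and 2 give $m$ levels with $L=d+2=O(\log m)$ moduli of the stated size. Conversely, completeness and Theorem 1 give $m\le2L\,2^L\log m$. Either $L\ge\log m$, or $2^L\ge m/(2\log^2m)$. The lower bound holds in both cases. ∎

**Remark 2.** The result also applies when $N$ and the errors must be integers, as in [6]. Multiply all moduli by 4. The argument for Proposition 1 then gives dynamic range $4D(\tau+1)$ for each integer $0\le\tau<m$. In a complete system, every additional unit of error thus changes the dynamic range.

## VI. Examples

**Example 1.** The moduli $5,12,14$ have a complete trade-off, which no pair with smallest modulus 5 has. Table 1 can be checked by inspecting the integers $N$ with $|N|_{14}<\sigma$.

| robustness bound | dynamic range | remainders of $D(\sigma)$ |
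|---|---|---|
| $\tau<5/4$ | $0\le N<14$ | $(4,2,0)$ |
| $\tau<4/4$ | $0\le N<15$ | $(0,3,1)$ |
| $\tau<3/4$ | $0\le N<72$ | $(2,0,2)$ |
| $\tau<2/4$ | $0\le N<85$ | $(0,1,1)$ |
| $\tau<1/4$ | $0\le N<420$ | $(0,0,0)$ |

**Table 1.** A complete trade-off with three moduli.

**Example 2.** For $d=3$, the four vectors $X(z,1)$ of Lemma 3 are
$$
(11,11,0),\quad(2,10,4),\quad(9,1,4),\quad(0,0,8).
$$
Their norms are $11,10,9,8$, while the difference of any two has norm at least 12. Lemmas 5 and 2 turn this pattern into four pairwise co-prime moduli with four arbitrarily close levels, in the sense of Corollary 1.

## VII. Conclusion

We studied the length of the range–robustness trade-off under a uniform error bound. With $L\ge3$ moduli and smallest modulus $m$, the largest number of levels is $\min\{m,2^L\log m\}$ up to a factor $O(L)$ in either direction. A trade-off that skips no robustness bound requires $\Theta(\log m)$ moduli, and that many suffice when the other moduli may be large.

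Three questions remain open: the exact power of $L$ between Theorems 1 and 2, the best constant in Theorem 3, and whether complete trade-offs exist for large $m$ with all moduli of comparable size.
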